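\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[left=3.6cm,right=3.6cm]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\small\centering\rm}{\thesection}{1 em}{}
\titleformat{\subsection}{\normalsize\it}{\thesubsection}{1 em}{}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bin}{\{0,1\}^{\mathbb{N}}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}
\title{\normalsize\bf A NOTE ON LEARNING A DOMINATING MEASURE\\ FOR BINARY SEQUENCES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A histogram on $\bin$ requires a measure that dominates the unknown law. We determine when such a measure can be built from the data, its values on cylinders of length $k$ being fixed after $n_k$ observations, where $n_1\ge2$ and $n_{k+1}\ge 2n_k$. Put $\sigma_k^2=2^k/n_k$. A density can be guaranteed for every law if and only if $\sum\sigma_k^2<\infty$, a bounded density if and only if $\sum\sigma_k<\infty$, and a continuous density at no rate. When $\sum\sigma_k=\infty$, the smallest bound on the likelihood ratios at a prescribed length $k$ that can be guaranteed with high probability is asymptotic to $\frac{\ln2}{4}(\sigma_1+\dots+\sigma_k)^2$. A series test describes the orders of growth attainable almost surely at all lengths together.
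\end{abstract}

\section{INTRODUCTION}
We study how fast one must sample binary sequences in order to have a density to estimate. \citet{Bh} considers a histogram on $\bin$ which resolves $k$ digits with $N=2^k$ observations, and gives a criterion for its mean-square consistency at continuity points of $d\mu/d\lambda$. The existence of this derivative is assumed, on the strength of a theorem of \citet{Ni} by which a suitable $\lambda$ even makes it bounded. That $\lambda$ depends on the unknown law $\mu$. The natural improvement is to learn $\lambda$ from the sample while the partition is being refined, and we find exactly how far this is possible. At the rate $N=2^k$ it is not possible: every construction is almost surely singular to some continuous $\mu$. At the rate $N=\lceil k^a\rceil2^k$ a density can be guaranteed if and only if $a>1$, and a bounded density if and only if $a>2$. Continuity cannot be guaranteed at any rate. Our main result measures the failure of boundedness. For $N=2^k$ and a prescribed $k$, it says that the best high-probability bound on the ratios of $\mu$ to $\lambda$ over cylinders of length $k$ is asymptotic to $(\ln N)^2/(4\ln2)$.

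We know of no earlier treatment of this question. The nearest subject is universal prediction, where the worst-case likelihood ratio goes back to \citet{Sh}. \citet{BG} study prediction of memoryless and Markov sources from an independent training sample, including R\'enyi and worst-case criteria. Here the law is arbitrary, and early digits must be predicted before most of the sample is seen. Our criterion for the existence of a density uses the Hellinger method of \citet{Ka} and \citet{KLS}, and our priors are P\'olya trees \citep{Kr,MSW}. The constant $(\ln 2)/4$ comes from the speed of a branching random walk \citep{Bi}. Sums of standard deviations govern such walks when the variances decrease \citep{FZ}, and searching them greedily in blocks is a known device \citep{AM}. The work here lies in showing that no use of the data slows the walk down, and that no law, however uneven, is harder. Section 2 formulates the problem and Section 3 contains the two constructions on which the results rest. The theorems are in Section 4, and the final section discusses their scope.

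\section{SETUP AND AN ISSUE WITH DOMINATION}
Let $x_1,x_2,\ldots$ be independent elements of $\bin$ with law $\mu$. A finite binary word $\tau$ has length $|\tau|$, children $\tau0$ and $\tau1$, and cylinder $[\tau]$. We write $x|k$ for the first $k$ digits of $x$, $\Leb$ for the fair coin-tossing measure, and call a measure continuous if it has no atoms. The result invoked by \citet{Bh} is Theorem 3.67 of \citet{Ni}. It implies that each continuous $\mu$ has a bounded density with respect to some homeomorphic image of $\Leb$.

Throughout, a \emph{rate of sampling} is a sequence of integers with $n_1\ge2$ and $n_{k+1}\ge2n_k$. We set $n_0=T_0=0$ and
\[
\sigma_k=\sqrt{2^k/n_k},\qquad T_k=\sigma_1+\dots+\sigma_k,\qquad \kappa=\frac{\ln2}{4}.
\]
Thus $1\ge\sigma_1\ge\sigma_2\ge\cdots$ and $k\sigma_k\le T_k$. With $N_k(\tau)=\#\{i\le n_k:x_i\in[\tau]\}$, the histogram at stage $k$ is
\begin{equation}\label{hist}
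\hat f_k(x)=\frac{N_k(x|k)}{n_k\,\lambda[x|k]} .
\end{equation}
For the estimand to stay fixed, one $\lambda$ has to serve at all stages. To compute (\ref{hist}), however, we need only its values on cylinders of length $k$. This suggests the following definition.

A \emph{rule} is a random probability measure $\lambda$ on $\bin$ such that each $\lambda[\tau]$ is a measurable function of $x_1,\ldots,x_{n_{|\tau|}}$ and of an independent auxiliary random variable. The functions may not depend on $\mu$, but they may use all the digits of these observations. A mixture of rules is a rule. Put
\[
M_k=\max_{|\tau|=k}\frac{\mu[\tau]}{\lambda[\tau]},\qquad M_\infty=\sup_kM_k\qquad(0/0=0).
\]
The sequence $M_k$ is nondecreasing, and $\mu$ has a bounded density with respect to $\lambda$ if and only if $M_\infty<\infty$.

\section{PRELIMINARIES ON THE TREE OF CYLINDERS}
\subsection{Tree martingales and two inequalities}
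A real function $v$ on words is a \emph{tree martingale} if $v(\tau)=\frac12\{v(\tau0)+v(\tau1)\}$. A random one is \emph{adapted} if $v(\tau)$ is a function of the auxiliary variable and $x_1,\ldots,x_{n_{|\tau|}}$. For a rule, $2^{|\tau|}\lambda[\tau]$ is an example.

We use Bernstein's inequality for a binomial variable $N$ with mean $m$ in the form
\begin{equation}\label{bern}
P\big(|N-m|>\sqrt{2mx}+x\big)\le2e^{-x}.
\end{equation}
We also use summation by parts: for $c_1\ge\dots\ge c_n\ge0$ and $B\ge0$,
\begin{equation}\label{abel}
\sum_{k\le l}z_k\le Al+B\ \text{ for all }l\le n\quad\Longrightarrow\quad\sum_{k\le n}c_kz_k\le A\sum_{k\le n}c_k+Bc_1.
\end{equation}

\subsection{Comparison with a branching random walk}
Let $Z$ be standard normal, and let $Z_R$ be $Z$ conditioned on $|Z|\le R$. Given variables $D_\tau$, define $Y(\emptyset)=0$, $Y(\tau1)=Y(\tau)+D_\tau$ and $Y(\tau0)=Y(\tau)-D_\tau$. Write $\Gamma_{L,R}\in[0,LR]$ for $\max_{|\tau|=L}Y(\tau)$ when the $D_\tau$ are independent copies of $Z_R$.

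In a binary branching random walk whose sibling displacements $X_0,X_1$ have all exponential moments, the maximum in generation $L$, divided by $L$, tends almost surely to $\inf_{\theta>0}\theta^{-1}\ln E(e^{\theta X_0}+e^{\theta X_1})$ \citep{Bi}. For $(X_0,X_1)=(-Z,Z)$ the limit is $\sqrt{2\ln2}$. Applying Fatou's lemma in $L$ and then in $R$, we find for each $\eta\in(0,1)$ finite $L,R$ with
\begin{equation}\label{speed}
E\Gamma_{L,R}\ge(1-\eta)L\sqrt{2\ln2}.
\end{equation}

\begin{lemma}\label{compare}
Let $(\mathcal H_d)$ be a filtration. Suppose that for each $d<L$ the variables $D_\tau$, $|\tau|=d$, are $\mathcal H_{d+1}$-measurable, and that given $\mathcal H_d$ they are independent and each $|D_\tau|$ stochastically dominates $|Z_R|$. Then, given $\mathcal H_0$, $\max_{|\tau|=L}Y(\tau)$ stochastically dominates $\Gamma_{L,R}$.
\end{lemma}
\begin{proof}
Let $G_d$ be the distribution function of $\Gamma_{d,R}$. Then $G_0=\mathbb I_{[0,\infty)}$ and $G_{d+1}(y)=E\{G_d(y-Z_R)G_d(y+Z_R)\}$. Marginals of log-concave functions are log-concave \citep{Pr}, so every $G_d$ is log-concave. Hence $z\mapsto G_d(y-z)G_d(y+z)$ is even and log-concave, and so nonincreasing in $|z|$. It follows that $\prod_{|\tau|=d}G_{L-d}(y-Y(\tau))$, $0\le d\le L$, is a supermartingale. Its first value is $G_L(y)$ and its last is the indicator of $\max_{|\tau|=L}Y(\tau)\le y$.
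\end{proof}

\begin{lemma}\label{beta}
Fix $R$. Let $p$ have a beta law whose parameters are sufficiently large and have ratio in $[1/2,2]$. If $D$ is an affine function of $p$ with variance at least $1$, then $|D|$ stochastically dominates $|Z_R|$.
\end{lemma}
\begin{proof}
By Stirling's formula and unimodality, the standardized density of $p$ is uniformly within any prescribed $\delta$ of the normal density $\phi$ once the parameters are large. For $0\le x<R$, therefore,
\[
P(|D|\le x)\le P(|Z|\le x)+2x\delta\le P(|Z|\le x)\{1+\delta/\phi(R)\}.
\]
For small $\delta$ this is at most $P(|Z|\le x)/P(|Z|\le R)=P(|Z_R|\le x)$. For $x\ge R$ there is nothing to prove.
\end{proof}

\subsection{A square-root rule}
The rule below keeps the square root of a multiple of $\lambda$ above that of $\mu$, and gives the same estimated margin to both children of a word.

\begin{lemma}\label{upper}
For each $\epsilon\in(0,1)$ there are constants $T_*,C$ with the following property. If $T\ge T_*$ and $K\le\infty$ satisfy $T_K\le T$, then there is a rule for which, whatever $\mu$,
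\[
P\big(M_K>(\sqrt\kappa+4\epsilon)^2T^2\big)\le Ce^{-\sqrt T}.
\]
\end{lemma}
\begin{proof}
Constants depend only on $\epsilon$, and $T$ is large. Put
\[
u(\tau)=2^{|\tau|}\mu[\tau],\quad \hat u_k(\tau)=2^{|\tau|}\frac{N_k(\tau)}{n_k},\quad s=\sqrt{\epsilon^2T^2+u},\quad \hat s_k=\sqrt{\epsilon^2T^2+\hat u_k}.
\]

\emph{The rule.} We define $a>0$ so that $a^2$ is an adapted tree martingale, and set $\lambda[\tau]=2^{-|\tau|}a(\tau)^2/a(\emptyset)^2$. Start with $a(\emptyset)=(\sqrt\kappa+4\epsilon)T$. Let $|\tau|=k-1$. If $a(\tau)<\hat s_k(\tau)$, give both children the value $a(\tau)$. Otherwise put $a(\tau b)=\hat s_k(\tau b)+y$ for $b=0,1$, with $y\ge0$ chosen so that the squares average to $a(\tau)^2$. Writing $a=a(\tau)$, $\hat s=\hat s_k(\tau)$ and $d=\{\hat s_k(\tau1)-\hat s_k(\tau0)\}/2$, we have
\begin{align}
y=\sqrt{a^2-d^2}-\sqrt{\hat s^2-d^2}&\ge\int_{\hat s}^a\Big(1+\frac{d^2}{2z^2}\Big)dz\notag\\
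&\ge a-\hat s+\frac{d^2}{4\hat s^2}\min(\hat s,a-\hat s).\label{gain}
\end{align}
It suffices to show that, with the stated probability, the margin $t=a-s$ is at least $\epsilon T$ on all words of length at most $K$. Indeed, then $u\le a^2$ and $M_K\le a(\emptyset)^2$.

\emph{Sampling errors.} Let $\delta=T^{-1/10}$ and $g=\sqrt{\delta^2T^2+u}\le s$. For a word with prefixes $\tau_0,\ldots,\tau_l$, let $\pi_k=\mu[\tau_k]/\mu[\tau_{k-1}]$, or $1/2$ if this is undefined, and put
\[
\xi_k=\frac{\hat u_k(\tau_{k-1})-u(\tau_{k-1})}{\sigma_k\,g(\tau_{k-1})},\qquad
\zeta_k=\frac{\hat u_k(\tau_k)-2\pi_k\hat u_k(\tau_{k-1})}{2\sigma_k\,\hat s_k(\tau_{k-1})}.
\]
We claim that, outside an event of probability $Ce^{-\sqrt T}$, every word of length $1\le l\le K$ satisfies
\begin{gather}
-\sum_{k\le l}\zeta_k\le(\sqrt\kappa+\epsilon)l+\sqrt T,\qquad \sum_{k\le l}|\zeta_k|\le l+\sqrt T,\label{g1}\\
\delta\ln(1/\delta)\sum_{k\le l}|\xi_k|\le6l+\sqrt T,\label{g2}\\
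\max\big\{|\hat s_l(\tau_{l-1})-s(\tau_{l-1})|,\ |\hat s_l(\tau_l)-s(\tau_l)|,\ \sigma_l|\zeta_l|\big\}\le3\sqrt T.\label{g3}
\end{gather}

Given the first $k-1$ digits of all observations, $N_k(\tau_k)$ is binomial with parameters $N_k(\tau_{k-1})$ and $\pi_k$. Since $\hat s_k(\tau_{k-1})^2\ge\sigma_k^2N_k(\tau_{k-1})/2$, Hoeffding's lemma bounds the conditional expectation of $e^{\theta\zeta_k}$ by $e^{\theta^2/16}$. So for any fixed signs, $P(\sum_{k\le l}\pm\zeta_k>x)\le e^{-4x^2/l}$. As $4\kappa=\ln2$, a union bound over the $2^l$ words and over $l$ gives the first part of (\ref{g1}). Including the $2^l$ choices of signs gives the second.

For fixed signs, $\sum_{k\le l}\pm\xi_k=\sum_i(W_i-EW_i)$ with the independent variables
\[
W_i=\sum_{k\le l:\ n_k\ge i}\pm\frac{\sigma_k}{2g(\tau_{k-1})}\,\mathbb I\{x_i\in[\tau_{k-1}]\}.
\]
Here $|W_i|\le1/\delta$. For $j\le k$ we have $g(\tau_{j-1})^2\ge\sigma_j^2n_j\mu[\tau_{k-1}]/2$, whence
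$\sum_iEW_i^2\le\sum_{j\le k\le l}\sqrt{n_j/n_k}\le4l$.
Take $\theta=\delta\ln(1/\delta)$. For $|w|\le1/\delta$,
\[
e^{\theta w}\le1+\theta w+\delta^2e^{\theta/\delta}w^2=1+\theta w+\delta w^2 .
\]
Thus $E\exp(\theta\sum\pm\xi_k)\le e^{4l}$. Markov's inequality and a union bound over words and signs give (\ref{g2}).

Finally, take $x=l+T$, so that $\sigma_l^2x\le2T$. By (\ref{bern}), at a word of length $l-1$ or $l$ we have $|\hat u_l-u|\le2\sqrt{uT}+2T$ except with probability $2e^{-x}$. Then $|\hat s_l-s|\le2\sqrt T+2/\epsilon$. Likewise $|\zeta_l|\le\sqrt x/2$ except with probability $2e^{-x}$. A union bound gives (\ref{g3}).

\emph{The margin.} Assume (\ref{g1})--(\ref{g3}). We show that $t(\tau_{k-1})\ge\epsilon T$ implies
\begin{equation}\label{step}
t(\tau_k)-t(\tau_{k-1})\ge\sigma_k\zeta_k-C\delta\sigma_k(|\zeta_k|+|\xi_k|).
\end{equation}
Drop the index $k$. Let unprimed values of $u,s,\hat s,g,a,t$ refer to $\tau_{k-1}$ and primed values to $\tau_k$. By (\ref{g3}), $\min(\hat s,a-\hat s)\ge\epsilon T/2$, so (\ref{gain}) gives
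\begin{equation}\label{step2}
t'-t\ge(\hat s'-s')-(\hat s-s)+\frac{\epsilon Td^2}{8\hat s^2}.
\end{equation}

Suppose first that $|s'-s|>\delta^2s$. Then $|\hat s'-\hat s|\ge\delta^2\hat s/2$ by (\ref{g3}). As $\hat s$ lies between its values at the two children, $|d|\ge\delta^2\hat s/4$. The last term of (\ref{step2}) is then at least $\epsilon T^{3/5}/128\ge9\sqrt T$, and (\ref{step}) follows from (\ref{g3}).

Suppose instead that $|s'-s|\le\delta^2s$. Then $s',\hat s,\hat s'$ all equal $s\{1+O(\delta^2)\}$. Also $|2\pi-1|u=|u'-u|\le3\delta^2s^2$, so that
$(2\pi-1)^2g^2\le3\delta^2s^2+\delta^2T^2=O(\delta^2s^2)$. Therefore
\begin{align*}
(\hat s'-s')-(\hat s-s)&=\frac{2\hat s}{\hat s'+s'}\,\sigma\zeta+\Big(\frac{2\pi}{\hat s'+s'}-\frac1{\hat s+s}\Big)g\,\sigma\xi\\
&=\{1+O(\delta^2)\}\sigma\zeta+O(\delta)\sigma\xi,
\end{align*}
and (\ref{step}) again holds.

Now $t(\emptyset)\ge(\sqrt\kappa+3\epsilon)T-1$. If $t\ge\epsilon T$ at $\tau_0,\ldots,\tau_{l-1}$, sum (\ref{step}) and apply (\ref{abel}) to (\ref{g1}) and (\ref{g2}). This yields
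\[
t(\tau_l)\ge2\epsilon T-O\big(\sqrt T+\delta T+T/\ln(1/\delta)\big)\ge\epsilon T .
\]
Induction on $l$ completes the proof.
\end{proof}

\subsection{A least favourable random measure}
For the converse we hide a little mass in cylinders which the sample has not yet visited, and let it split at random. A rule must divide its own mass before it knows each split exactly. We follow a path along which its errors accumulate.

\begin{lemma}\label{lower}
For each $\epsilon\in(0,\kappa)$ there is $T_*$ with the following property. Let $0\le k<K<\infty$ satisfy $T:=T_K-T_k\ge\max(T_*,T_k/2)$. Then there is a random measure $\nu$, of nonrandom mass at most $1/T$, for which the following holds. Let $\mu=\nu+\nu'$ be a probability measure, with $\nu'$ a random measure independent of $\nu$, and draw the observations from $\mu$. For every adapted tree martingale $v$ on words of lengths $k,\ldots,K$, the event
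\[
\mathcal E=\Big\{\min_{|\tau|=k}v(\tau)\le(\kappa-\epsilon)T^2,\ \text{ and }\ v(\tau)\ge2^K\nu[\tau]\text{ whenever }|\tau|=K\Big\}
\]
has probability at most $\epsilon$. Under $\nu$, the digits after the $K$th may be taken independent of the first $K$, with any prescribed nonrandom law.
\end{lemma}
\begin{proof}
Choose $\eta\in(0,1)$ with
\begin{equation}\label{eta}
\sqrt{\kappa-\epsilon/2}+3\eta<(1-\eta)^5\sqrt\kappa,
\end{equation}
then $L,R$ as in (\ref{speed}), then a large $B\ge L$, and lastly $T_*$. Constants $C$ and $O(\cdot)$ may depend on $\eta,L,R$ but not on $B$. Put $u(\tau)=2^{|\tau|}\nu[\tau]$. By averaging, $v\ge u$ at all lengths $k,\ldots,K$ on $\mathcal E$. Attach to each observation a label saying whether it came from $\nu$ or $\nu'$. In this proof $N_i(\tau)$ counts only observations from $\nu$.

\emph{Step 1: seeds.} Let $l=\lceil\log_2\{(k+1)T^2\}\rceil$ and $k_1=k+l$. Since $\sigma_{k+1}\le\min\{1,3T/(k+1)\}$, we have $T_{k_1}-T_k\le l\sigma_{k+1}=O(\ln T)$. Independently below each word of length $k$, choose a uniformly random set of $Q=\lfloor2^l/(B^2T)\rfloor$ words of length $k_1$, called seeds. Give each seed $\nu$-mass $B^2/n_{k_1}$, and other words of that length mass zero. The total is at most $1/T$. Within the seeds, mass is spread by independent copies of the P\'olya tree of Step 2.

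Let $\mathcal D$ be generated by $\nu'$, the auxiliary variable and the first $n_{k_1}$ labelled observations. Call a word of length $k_1$ empty if $N_{k_1}$ vanishes there. Given $\nu$, each seed is empty with probability at least $e^{-2B^2}$. Indicators of empty multinomial cells are negatively associated and so obey Chernoff's bounds \citep{DR}. As $Q\ge(k+1)T/(2B^2)$, every word of length $k$ has at least $\sqrt T$ empty seeds below it, except with probability $2^k\exp(-Qe^{-2B^2}/8)$. This tends to zero as $T\to\infty$, uniformly in $k$.

Let $\tau^*$ minimize $v$ at length $k$. Consider the $\mathcal D$-measurable event, containing $\mathcal E$, that $v(\tau^*)\le(\kappa-\epsilon)T^2$ and $v\ge0$ at length $k_1$. On it, by Markov's inequality, a proportion at least $2\epsilon$ of the descendants of $\tau^*$ of length $k_1$ have $v\le(\kappa-\epsilon/2)T^2$. A proportion at most $Q2^{-l}\le\epsilon$ are nonempty. All configurations of seeds that contain the nonempty words have the same likelihood. Hence, given $\mathcal D$, the empty seeds below $\tau^*$ form a uniformly random subset, of known size, of the empty words below $\tau^*$. Except with a further probability $(1-\epsilon)^{\sqrt T}$, there is thus an empty seed $\omega_0$ with
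\begin{equation}\label{seed}
v(\omega_0)\le(\kappa-\epsilon/2)T^2 .
\end{equation}
Condition on $\mathcal D$ and the seeds, and take the first such $\omega_0$. Because it is empty, the P\'olya tree inside it retains its prior law. It suffices to bound the conditional probability of $\mathcal E$ by $\epsilon/2$.

\emph{Step 2: the P\'olya tree.} Put $\gamma=\sigma_{k_1}$. Divide $u,v$ by $\gamma^2$, and divide $T$ and the $\sigma_i$, $i>k_1$, by $\gamma$, keeping the same symbols. This does not decrease $T$. It preserves (\ref{seed}), the bound $\sigma_i\le1$, and the identity $n_i\nu[\tau]=u(\tau)/\sigma_i^2$ for $|\tau|=i$. Now $u(\omega_0)=B^2$.

For $0\le j<J=\lfloor(K-k_1)/L\rfloor$, let block $j$ consist of the lengths $k_1+jL+1,\ldots,k_1+(j+1)L$. Set
\[
\beta_j=\sigma_{k_1+(j+1)L},\qquad\rho_0=B,\quad\rho_{j+1}=\rho_j+L\beta_j,\qquad\alpha_j=\rho_j^{4/3}/\beta_j .
\]
The $\alpha_j$ are nondecreasing. Monotonicity of the $\sigma_i$ and comparison with an integral give, for large $T_*$ and fixed $q>1$,
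\begin{equation}\label{sums}
(1-\eta)T\le\sum_jL\beta_j\le T,\quad \alpha_j\ge B^{1/3}(B+jL),\quad\sum_j\frac{\beta_j}{\rho_j^{q}}=O(B^{1-q}).
\end{equation}
If the children of $\tau$ lie in block $j$, let $\nu[\tau1]=p_\tau\nu[\tau]$, with independent $p_\tau\sim\mathrm{Beta}(\alpha_j,\alpha_j)$. Split mass evenly at any remaining lengths up to $K$. Write $h_\tau=2p_\tau-1$, so that $u$ takes the values $u(\tau)(1\pm h_\tau)$ at the children.

Let $\mathcal G$ be the event that the following hold for $1\le d\le JL$.
\begin{itemize}
\item[(i)] Along every path of $d$ steps from $\omega_0$, the sum of the $d$ terms $\alpha_jh_\tau^2$ is at most $4(B+d)$.
\item[(ii)] If $\tau$ extends $\omega_0$ and has length $i=k_1+d$ in block $j$, then $|N_i(\tau)-m(\tau)|\le3B^{-1/6}\{m(\tau)+\alpha_j\}$, where $m(\tau)=(n_i-n_{k_1})\nu[\tau]$.
\end{itemize}
The even moments of $h_\tau$ are at most those of $Z/\sqrt{2\alpha_j}$, so $E\exp(\alpha_jh_\tau^2/2)\le\sqrt2$. Thus (i) fails with probability at most $\sum_d2^{3d/2}e^{-2(B+d)}$. For (ii), apply (\ref{bern}) with $x=B+d\le2B^{-1/3}\alpha_j$. Altogether $P(\mathcal G^c)=O(e^{-B})$. By (\ref{abel}) and (\ref{sums}), on $\mathcal G$ every path from $\omega_0$ has
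\begin{equation}\label{hsum}
\sum h_\tau^2\le\frac{4B}{\alpha_0}+4L\sum_j\frac1{\alpha_j}=O(B^{-1/3}).
\end{equation}

\emph{Step 3: the path.} We choose successive descendants $\omega_j$ of length $k_1+jL$. Write $u_j=u(\omega_j)$ and $v_j=v(\omega_j)$, and put
\[
\psi_j(z)=-(1-\eta)\sqrt z+\frac{T\rho_j^{5/3}}{z},\qquad\Phi_j=\sqrt{\max(v_j,0)}+\psi_j(u_j).
\]
Call step $j<J$ active if $v_i\ge u_i$ and $\Phi_i\le T$ for all $i\le j$, and stop at the first step that is not. At an active step $\Phi_j\ge\eta\sqrt{u_j}+T\rho_j^{5/3}/u_j$, so
\begin{equation}\label{range}
\rho_j^{5/3}\le u_j\le T^2/\eta^2 .
\end{equation}
At such a step let $\omega_{j+1}$ minimize, among the words $L$ levels below $\omega_j$, the linearization
\[
\Lambda_j(\tau)=\frac{v(\tau)-v_j}{2\sqrt{v_j}}+\psi_j'(u_j)\{u(\tau)-u_j\}.
\]
Its natural scale is
\[
w_j=\frac{\beta_j}{\sqrt8}\cdot2\sqrt{u_j}\,|\psi_j'(u_j)|=\frac{\beta_j}{\sqrt8}\Big(1-\eta+\frac{2T\rho_j^{5/3}}{u_j^{3/2}}\Big).
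\]

We apply Lemma \ref{compare} to the tree martingale $Y=-\Lambda_j/\{(1-\eta)w_j\}$ rooted at $\omega_j$. For $i\ge k_1$, let $\mathcal H_i$ be generated by $\mathcal D$, the seeds, the first $n_{i+1}$ labelled observations and the $p_\tau$ with $|\tau|<i$. The likelihood factorizes over words. So given $\mathcal H_i$, the $p_\tau$ with $|\tau|=i$ are independent beta variables, with parameters $A_b=\alpha_j+N_{i+1}(\tau b)$ when $i+1$ is in block $j$. Since $v$ is adapted, the increment of $Y$ at $\tau$ is
\[
D_\tau=(\text{an $\mathcal H_i$-measurable term})+\frac{\sqrt2\,u(\tau)}{(1-\eta)\beta_j\sqrt{u_j}}\,h_\tau .
\]

Suppose that $\mathcal G$ holds, and let $o(1)$ denote terms tending uniformly to zero as $B\to\infty$. By (\ref{hsum}), $u=(1+o(1))u_j$ throughout these $L$ levels. By (ii), $A_b=(1+o(1))\{\alpha_j+m(\tau b)\}$. Moreover $m(\tau b)\le u(\tau b)/\beta_j^2$, and $\alpha_j\le B^{-1/3}u_j/\beta_j^2$ by (\ref{range}). Hence
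\[
A_0/A_1=1+o(1),\qquad B\le A_b\le(1+o(1))u_j/\beta_j^2 .
\]
The variance of $h_\tau$ given $\mathcal H_i$ is therefore at least $(1-o(1))\beta_j^2/(2u_j)$, and that of $D_\tau$ is at least $1$ for large $B$. By Lemma \ref{beta}, on $\mathcal G$ the law of $|D_\tau|$ given $\mathcal H_i$ dominates that of $|Z_R|$.

Whenever this domination fails, which is an $\mathcal H_i$-measurable event, replace $D_\tau$ by a fresh copy of $Z_R$, adjoined to $\mathcal H_{i+1}$. Let $\Gamma_j\in[0,LR]$ be the maximum of the modified $Y$ at depth $L$, truncated at $LR$. No replacement occurs on $\mathcal G$. At active steps we conclude that
\begin{equation}\label{drift}
E(\Gamma_j\mid\mathcal H_{k_1+jL})\ge E\Gamma_{L,R},\qquad\Lambda_j(\omega_{j+1})\le-(1-\eta)w_j\Gamma_j\ \text{ on }\mathcal G.
\end{equation}

\emph{Step 4: summation.} Work on $\mathcal E\cap\mathcal G$, at an active step. The square root is concave, $u_{j+1}/u_j\in[1/2,2]$, and $u_j^2\psi_j''\le CT$ on $[u_j/2,2u_j]$ by (\ref{range}). Taylor's formula gives
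\[
\Phi_{j+1}-\Phi_j\le\Lambda_j(\omega_{j+1})+CT\sum h_\tau^2+CT\beta_j\rho_j^{2/3}/u_j .
\]
Here the sum runs along the path from $\omega_j$ to $\omega_{j+1}$, and the last term accounts for the change from $\psi_j$ to $\psi_{j+1}$. That term is at most $CB^{-1/12}w_j$ if $\sqrt{u_j}\le\rho_j^{11/12}$, and at most $CT\beta_j\rho_j^{-7/6}$ otherwise. By (\ref{sums}), (\ref{hsum}) and (\ref{drift}), if steps $0,\ldots,r-1$ are active and $B$ is large,
\begin{equation}\label{total}
\Phi_r\le\Phi_0+\eta T-\sum_{j<r}w_j\big\{(1-\eta)\Gamma_j-CB^{-1/12}\big\}.
\end{equation}

The partial sums over active steps of $w_j\{\Gamma_j-E(\Gamma_j\mid\mathcal H_{k_1+jL})\}$ form a martingale. By (\ref{range}), $w_j\le\beta_j(1+2T\rho_j^{-5/6})$, so by (\ref{sums}) its variance is $O(T+T^2B^{-2/3})$. Let $\mathcal G'$ be the event that it stays in $[-\eta T,\eta T]$. By Doob's inequality, $P(\mathcal G\cap\mathcal G')\ge1-\epsilon/2$ for large $B$ and $T_*$.

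For large $B$ we have $\Phi_0\le(\sqrt{\kappa-\epsilon/2}+\eta)T$ and $(1-\eta)E\Gamma_{L,R}-CB^{-1/12}\ge(1-\eta)^3L\sqrt{2\ln2}$. Also $w_j\ge(1-\eta)\beta_j/\sqrt8$. On $\mathcal E\cap\mathcal G\cap\mathcal G'$, (\ref{total}) thus gives
\[
\Phi_r\le\big(\sqrt{\kappa-\epsilon/2}+3\eta\big)T-(1-\eta)^4\sqrt\kappa\sum_{j<r}L\beta_j .
\]
The right side is below $T$, so by induction every step is active. Then $\Phi_J<0$ by (\ref{eta}) and (\ref{sums}), whereas $v_J\ge u_J$ forces $\Phi_J>0$. Hence $\mathcal E\cap\mathcal G\cap\mathcal G'$ is null.
\end{proof}

\section{RATES OF SAMPLING AND MAIN RESULTS}
We begin with the exact bound at a prescribed length. The infima below are over rules, which may depend on $K$, and the suprema are over probability measures on $\bin$.

\begin{theorem}\label{constant}
Suppose that $T_K\to\infty$. For every $\epsilon\in(0,\kappa)$, as $K\to\infty$,
\[
\inf_\lambda\sup_\mu P\big(M_K>(\kappa+\epsilon)T_K^2\big)\to0,\qquad
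\inf_\lambda\sup_\mu P\big(M_K>(\kappa-\epsilon)T_K^2\big)\to1 .
\]
The second limit holds even if the supremum is restricted to $\mu\ll\Leb$.
\end{theorem}
\begin{proof}
The first limit follows from Lemma \ref{upper} with $T=T_K$. For the second, apply Lemma \ref{lower} with any $\epsilon'\in(0,\epsilon)$ and $k=0$. Use fair digits after the $K$th, let $\nu'$ be a multiple of $\Leb$, and put $v(\tau)=(\kappa-\epsilon)T_K^2\,2^{|\tau|}\lambda[\tau]$. The event $M_K\le(\kappa-\epsilon)T_K^2$ is contained in $\mathcal E$. For large $K$ its probability is therefore at most $\epsilon'$ on average over $\mu$, and so for some $\mu$.
\end{proof}

A single rule serving all lengths must do slightly worse.

\begin{theorem}\label{test}
Let $C_k$ be positive and nondecreasing. If
\begin{equation}\label{series}
\sum_k\frac{\sigma_kT_k}{C_k}<\infty,
\end{equation}
there is a rule with $\sup_kM_k/C_k<\infty$ almost surely for every $\mu$. Otherwise, for every rule there is $\mu\ll\Leb$ with $\sup_kM_k/C_k=\infty$ almost surely. In particular, some rule gives every $\mu$ a bounded density almost surely if and only if $\sum_k\sigma_k<\infty$.
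\end{theorem}
\begin{proof}
If $T_\infty<\infty$, then (\ref{series}) holds. Mix, with positive weights, the rules of Lemma \ref{upper} for a fixed $\epsilon$, $K=\infty$ and $T=2^j$, over all large $j$. Almost surely one of them has $M_\infty<\infty$, and then so does the mixture.

Now let $T_\infty=\infty$ and $K_j=\min\{k:T_k\ge2^j\}$, so that $2^j\le T_{K_j}<2^j+1$. The sum of $\sigma_kT_k$ over $K_j<k\le K_{j+1}$ is of exact order $4^j$. Thus (\ref{series}) is equivalent to $\sum_j4^j/C_{K_j}<\infty$. If it holds, mix the rules for $K=K_{j+1}$ and $T=2^{j+2}$ with weights proportional to $4^j/C_{K_j}$. By the Borel--Cantelli lemma, the mixture has $M_{K_{j+1}}=O(C_{K_j})$ almost surely. Monotonicity then gives $M_k=O(C_k)$.

Suppose that the series diverges. For large $j$, take independent measures $\nu_j$ from Lemma \ref{lower} with $k=K_j$, $K=K_{j+1}-j$, and $\epsilon_j\to0$ slowly enough for the lemma to apply. Here $T\sim2^j$, so the masses sum to less than $1$ if we start at a large $j$. After the $K$th digit, let $\nu_j$ produce $j$ zeros and then fair digits. Let $\mu$ be $\sum_j\nu_j$ plus the appropriate multiple of $\Leb$. Then $\mu\ll\Leb$.

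Fix a rule and an integer $A\ge1$, and let $E_A=\{M_k\le AC_k\text{ for all }k\}$. The numbers $\phi_j=\min_{|\tau|=K_j}2^{K_j}\lambda[\tau]$ are nonincreasing and lie in $[0,1]$. Put $c_j=AC_{K_{j+1}}$ and apply Lemma \ref{lower} to $\nu_j$ and
\[
v(\tau)=c_j\big(2^{|\tau|}\lambda[\tau]-\phi_j\big)+4^j/10 ,
\]
noting that $1/10<\kappa$. We obtain events $F_j$ with $P(F_j)\to1$ on which the tree martingale $z(\tau)=2^{|\tau|}(\lambda[\tau]-\nu_j[\tau]/c_j)$ satisfies
\[
z(\tau)<\phi_j-\frac{4^j}{10c_j}\quad\text{for some $\tau$ of length }K_{j+1}-j .
\]
All but one of the $2^j$ descendants of this $\tau$ of length $K_{j+1}$ are $\nu_j$-null, so $z\ge\phi_{j+1}$ there. On $E_A$ the remaining one has $z\ge0$. Thus $z(\tau)\ge\phi_{j+1}-2^{-j}$, and on $E_A\cap F_j$,
\[
\frac{4^j}{10c_j}\le\phi_j-\phi_{j+1}+2^{-j}.
\]
Summing and taking expectations, $\sum_jP(E_A\cap F_j)4^j/c_j\le20$. Since $\sum_j4^j/c_j=\infty$ and $P(F_j)\to1$, this forces $P(E_A)=0$. This holds for every $A$, and Fubini's theorem supplies a nonrandom $\mu$. The last assertion is the case $C_k=1$.
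\end{proof}

For $n_k=2^k$ the test reads $\sum k/C_k<\infty$. One rule achieves $M_k=O(k^2(\ln k)^{1+\epsilon})$ for all $\mu$, and none achieves $O(k^2\ln k)$. If the density need not be bounded, squares replace the first powers of $\sigma_k$.

\begin{theorem}\label{exist}
If $\sum_k\sigma_k^2<\infty$, there is a rule with $\mu\ll\lambda$ almost surely for every $\mu$. Otherwise, for every rule there is a continuous $\mu$ with $\mu\perp\lambda$ almost surely.
\end{theorem}
\begin{proof}
In the first case use Laplace's rule,
\[
\lambda[\tau b]=\lambda[\tau]\,\frac{N_k(\tau b)+1}{N_k(\tau)+2},\qquad|\tau|=k-1,
\]
and its classical risk bound, which we recall. A binomial $(n,\pi)$ variable $X$ has $E(X+1)^{-1}\le\{(n+1)\pi\}^{-1}$. Hence, given $N_k(\tau)$, the expected $\chi^2$ divergence of the true split at $\tau$ from the estimated one is at most $1/\{N_k(\tau)+1\}$. This in turn has mean at most $1/(n_k\mu[\tau])$. By the chain rule, the nondecreasing relative entropies $I_k=\sum_{|\tau|=k}\mu[\tau]\ln(\mu[\tau]/\lambda[\tau])$ satisfy $E(I_k-I_{k-1})\le\sigma_k^2/2$. So almost surely $\sup_kI_k<\infty$. The $\lambda$-martingale $\mu[x|k]/\lambda[x|k]$ is then uniformly integrable, and $\mu\ll\lambda$.

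In the second case put $R_k=1+\sum_{j\le k}\sigma_j^2$ and $\alpha_k=R_{k-1}/\sigma_k^2\ge1$. As $\prod_{j\le k}(1+1/\alpha_j)=R_k\to\infty$, we have $\sum1/\alpha_k=\infty$. Draw $\mu$ from the P\'olya tree with $\mathrm{Beta}(\alpha_k,\alpha_k)$ splits at the $k$th digit. Then
\begin{equation}\label{collision}
E\sum_{|\tau|=k}\mu[\tau]^2=2^{-k}\prod_{j\le k}\Big(1+\frac1{2\alpha_j+1}\Big)\le\min\big\{2^{-k}R_k,(2/3)^k\big\},
\end{equation}
so $\mu$ is almost surely continuous.

Let $y$ be a further observation from $\mu$. Let $p_k$ and $q_k$ be the conditional probabilities of the digit $1$ after $\tau=y|(k-1)$ under $\mu$ and $\lambda$, with $q_k=1/2$ if $\lambda[\tau]=0$. Given $\tau$, the auxiliary variable and $x_1,\ldots,x_{n_k}$, the value $q_k$ is known, while $p_k$ is beta with parameters $\alpha_k+N_k(\tau b)$. Its variance is at least $\alpha_k/\{2(3\alpha_k+N_k(\tau))^2\}$. A log-concave density is bounded by the reciprocal of its standard deviation \citep[Lemma 5.5]{LV}, and $EN_k(\tau)\le2\alpha_k$ by (\ref{collision}). Therefore
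\[
P\big(|p_k-q_k|\le\delta/\sqrt{\alpha_k}\big)\le15\delta\qquad(\delta>0).
\]
Suppose that an event $F=\{\sum_k(p_k-q_k)^2\le A\}$ had positive probability. Taking $\delta=P(F)/30$ would give $A\ge\sum_k\delta^2P(F)/(2\alpha_k)=\infty$. So $\sum_k(p_k-q_k)^2=\infty$ almost surely.

Put $H_k=\sqrt{p_kq_k}+\sqrt{(1-p_k)(1-q_k)}\le1-(p_k-q_k)^2/2$. Given $\mu$ and $\lambda$, the sequence $(\lambda[y|k]/\mu[y|k])^{1/2}/\prod_{j\le k}H_j$ is a nonnegative martingale, so it has a finite limit. Since $\prod_{j\le k}H_j\to0$, we get $\lambda[y|k]/\mu[y|k]\to0$ for $\mu$-almost every $y$. This means that $\mu\perp\lambda$, and Fubini's theorem supplies a nonrandom $\mu$.
\end{proof}

\begin{remark}
When $\sum\sigma_k^2<\infty$, the same data also estimate $f=d\mu/d\lambda$, for any rule that makes it exist. Put $f_k(x)=\mu[x|k]/\lambda[x|k]$. The integral $\int(\hat f_k-f_k)^2/f_k\,d\lambda$ does not involve $\lambda$, being the $\chi^2$ divergence of the empirical cell frequencies from the true ones. Its mean is at most $\sigma_k^2$, so these integrals are almost surely summable. Together with martingale convergence, this shows that almost surely $\hat f_k\to f$ both $\lambda$-almost everywhere and in $L^1(\lambda)$, and also in $L^2(\lambda)$ when $f$ is bounded.
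\end{remark}

The consistency theorem of \citet{Bh} concerns continuity points of $f$. That hypothesis cannot be secured by faster sampling.

\begin{theorem}\label{cont}
For every rate of sampling and every rule there is a continuous product measure $\mu$ such that, almost surely, any density of $\mu$ with respect to $\lambda$ vanishes at all its points of continuity.
\end{theorem}
\begin{proof}
Let the $k$th digit be $1$ with probability $p_k$. Take $p_k=1/2$ for odd $k$, and $p_k=e^{-U_k}/(k^2n_k)$ for even $k$, where the $U_k$ are independent and uniform on $[0,k^2]$. Fix a word $\tau$ and an integer $A\ge2$. For even $k>|\tau|$, let $q_k$ be the conditional $\lambda$-probability of the digit $1$ after the word $\tau0\cdots0$ of length $k-1$, or $1/2$ if this is undefined. Overwriting the $k$th digits of $x_1,\ldots,x_{n_k}$ by zeros changes $q_k$ with probability at most $k^{-2}$, and makes it independent of $U_k$. Hence
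\[
P(A^{-1}\le q_k/p_k\le A)\le(1+2\ln A)/k^2\to0 .
\]
There are countably many pairs $(\tau,A)$. Almost surely, then, there is no cylinder over whose subcylinders the ratio of $\mu$ to $\lambda$ is bounded away from both $0$ and $\infty$. A density that is continuous and positive at some point would produce such a cylinder. Fubini's theorem completes the proof.
\end{proof}

\section{DISCUSSION}
The lower bounds allow the rule to be an arbitrary probability measure. They apply in particular to homeomorphic images of $\Leb$ whose cylinder values are determined at the required stages. Thus the bounded derivative of Nishiura's theorem, though it exists for each continuous $\mu$, cannot be supplied by the data at the rate $2^k$, or even at the rate $k^22^k$. Our rules give positive mass to every cylinder, but we do not claim that they are homeomorphic images of $\Leb$.

The size of the bound in Theorem \ref{constant} comes from keeping earlier values of $\lambda$ fixed. With $N=2^K$ observations and freedom to start afresh, one could average the empirical measure with $\Leb$. By (\ref{bern}) with $x=K$, this gives $M_K\le8K$ with probability tending to one, against $\kappa K^2$ for the best rule. There is also a reading in terms of prediction. A rule forecasts the $k$th digit of a new sequence from an archive of $n_k$ old ones, and $\ln M_k$ is its largest excess logarithmic loss, over all words of length $k$, relative to a forecaster who knows $\mu$. Theorem \ref{test} says when this excess can be kept bounded.

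The assumption $n_{k+1}\ge2n_k$ makes $\sigma_k$ monotone, and both constructions use this. The lower bounds pass to any smaller sample sizes, but we have not given exact criteria for irregular ones. The second-order term in Theorem \ref{constant} also remains to be found.

\begin{thebibliography}{99}\small
\bibitem[Addario-Berry and Maillard(2020)]{AM} L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Math. Stat. Learn.}, 2:77--101, 2020.
\bibitem[Bharath(2013)]{Bh} K. Bharath. A note on density estimation for binary sequences. arXiv:1309.3700, 2013.
\bibitem[Biggins(1976)]{Bi} J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. \emph{Adv. Appl. Probab.}, 8:446--459, 1976.
\bibitem[Bondaschi and Gastpar(2026)]{BG} M. Bondaschi and M. Gastpar. Batch universal prediction via conditional additive smoothing. arXiv:2610.41859, 2026.
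\bibitem[Dubhashi and Ranjan(1998)]{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms}, 13:99--124, 1998.
\bibitem[Fang and Zeitouni(2012)]{FZ} M. Fang and O. Zeitouni. Branching random walks in time inhomogeneous environments. \emph{Electron. J. Probab.}, 17(67), 2012.
\bibitem[Kabanov et~al.(1977)]{KLS} Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. \emph{Math. USSR-Sb.}, 33:203--221, 1977.
\bibitem[Kakutani(1948)]{Ka} S. Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224, 1948.
\bibitem[Kraft(1964)]{Kr} C. H. Kraft. A class of distribution function processes which have derivatives. \emph{J. Appl. Probab.}, 1:385--388, 1964.
\bibitem[Lov\'asz and Vempala(2007)]{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.
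\bibitem[Mauldin et~al.(1992)]{MSW} R. D. Mauldin, W. D. Sudderth and S. C. Williams. P\'olya trees and random distributions. \emph{Ann. Statist.}, 20:1203--1221, 1992.
\bibitem[Nishiura(2008)]{Ni} T. Nishiura. \emph{Absolute Measurable Spaces}. Cambridge University Press, 2008.
\bibitem[Pr\'ekopa(1973)]{Pr} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem[Shtarkov(1987)]{Sh} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 23:175--186, 1987.
\end{thebibliography}
\end{document}
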